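# When Two-Point Methods Run Uphill: Stepsize Thresholds in Heterogeneous Distributed Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed two-point methods are now known to converge without data homogeneity when every local cost is bounded below. The analysis keeps the sum of squared stepsizes small, which is unnecessary under homogeneity. We ask whether this restriction is real, that is, whether estimator noise can keep pushing the iterates uphill. We answer the question for the HEDZOC algorithm of Wang, Yi, Hong, and Liwang. With $n\ge2$ agents, $\ell$-smooth nonnegative costs, and the usual power stepsizes $\alpha_k$, the worst-case cost grows by the factor $\exp(\Theta(\ell^2\sum_k\alpha_k^2/n))$ in every dimension $p\ge3$. The upper bound removes a factor $p$ from the known exponent, and the lower bound holds even with exact function values and exact communication. Consequently, the schedule $c/\sqrt{k}$ has a critical constant of order $\sqrt n/\ell$. For larger constants the gradient norm can tend to infinity, although every constant is safe under homogeneity or in dimension two. The construction also makes stochastic gradient descent diverge on the average of two smooth nonnegative functions.

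## I. Introduction

In distributed zeroth-order optimization, $n$ networked agents use function values to solve

$$
\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)].\tag{1}
$$

Two-point gradient estimators are cheap, but with heterogeneous agents their variance persists at stationary points [1]. One can bound this variance by assuming data homogeneity [2], or change the algorithm to reduce its effect [3], [4].

Wang, Yi, Hong, and Liwang [5] showed that lower bounds on the local costs suffice. Their compressed algorithm HEDZOC attains the rate $\mathcal O(\sqrt{p/(nT)})$ in $T$ iterations. They control the variance by the optimality gap, and control the gap through a horizon-dependent stepsize with $p\ell^2\sum_{k<T}\alpha_k^2/n=\mathcal O(1)$. The same feedback between gap and variance appears in the analyses of stochastic gradient descent (SGD) by Lei et al. [6] and Khaled and Richtárik [7], where it produces a factor exponential in $\sum_k\alpha_k^2$.

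Existing negative results do not show that this feedback occurs. The lower bounds of [8] concern bounded variance, under which SGD with stepsize $c/\sqrt k$ converges for every $c$ [9]. The divergent example in [10, Prop. 9.5] is a quadratic that becomes stable once the stepsize is reduced. Closer to our result, [11, Example 3] obtains mean-square divergence of the residual in nonexpansive stochastic approximation, using noise that grows along a line of solutions. Bounded-below smooth local costs exclude that mechanism, because the variance is then bounded on every sublevel set.

This paper therefore asks: *how fast can heterogeneity raise the cost of a two-point method, and which stepsizes does it make unsafe?*

Our answer uses two ideas from elsewhere. Anisotropic noise can sustain directed motion, as in the Brownian gyrator [12] and in examples where SGD cycles on a manifold of minimizers [13], [14]. Isotropic noise is constrained by the second law of thermodynamics, for which we adapt the time-reversal argument of [15].

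### A. Main Contributions

Define

$$
\Lambda_k=\frac{\ell^2}{n}\sum_{j<k}\alpha_j^2,\qquad \kappa_p=\frac{p-2}{p+2}<1.\tag{2}
$$

(i) For every $\kappa>\kappa_p$ and all sufficiently small nonincreasing stepsizes, the expected cost grows at most like $e^{\kappa\Lambda_k}$ (Theorem 1). The arguments of [5]–[7] give $e^{\mathcal O(p\Lambda_k)}$.

(ii) For $p\ge3$ and power stepsizes, we construct costs on which, with high probability, every iterate has cost $\Omega(e^{\kappa_0\Lambda_k})$ and squared gradient norm $\Omega(\alpha_ke^{\kappa_0\Lambda_k})$. Here $\kappa_0>0$ is absolute (Theorem 2). To our knowledge, this is the first such lower bound for smooth nonnegative costs, for either two-point methods or SGD.

(iii) We determine the critical constant of the schedule $c/\sqrt k$ up to an absolute factor, and show that it is infinite for $p=2$ (Corollary 1).

### B. Organization and Notations

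Section II reviews the existing bound. Sections III and IV give the assumptions and the algorithm. Section V develops the analysis, Section VI presents the main results, and Section VII concludes.

**Notations:** Bold vectors stack the agents' variables, and $\bar x_k$ is the average of the $x_{i,k}$. For the graph Laplacian $L$, let $\mathbf L=L\otimes I_p$ and $\mathbf E=(I_n-\mathbf 1\mathbf 1^\top/n)\otimes I_p$. We write $\mathbb E_k$ for expectation given the history before iteration $k$, and

$$
H(x)=\frac1n\sum_i\|\nabla f_i(x)\|^2,\qquad 
\mathcal G_k=\frac1k\sum_{j<k}\mathbb E\|\nabla f(\bar x_j)\|^2,\qquad 
\langle z\rangle=\sqrt{1+\|z\|^2}.
$$

## II. Existing Bounds and Challenges

Agent $i$ draws a sample $\xi_{i,k}$ and a uniform unit vector $\zeta_{i,k}$, and computes

$$
g_{i,k}=\frac{p}{\mu_{i,k}}\big(F_i(x_{i,k}+\mu_{i,k}\zeta_{i,k},\xi_{i,k})-F_i(x_{i,k},\xi_{i,k})\big)\zeta_{i,k}.\tag{3}
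$$

The directions contribute the centered noise

$$
N_k(x)=\frac1n\sum_i(p\zeta_{i,k}\zeta_{i,k}^\top-I)\nabla f_i(x)
$$

to the average estimator. The standard identity $\mathbb E[(g^\top\zeta)^2\zeta\zeta^\top]=(\|g\|^2I+2gg^\top)/(p(p+2))$ gives

$$
\operatorname{Cov}N_k(x)=\frac{p}{p+2}\frac{H(x)}{n}I+\frac{\kappa_p}{n^2}\sum_i\nabla f_i(x)\nabla f_i(x)^\top.\tag{4}
$$

Nonnegative $\ell$-smooth costs satisfy $H\le2\ell f$. If sampling, smoothing, and consensus errors are ignored, taking the trace in (4) yields, for $\alpha_k\le1/\ell$,

$$
\mathbb E_kf(\bar x_{k+1})\le\Big(1+\frac{(p-1)\ell^2\alpha_k^2}{n}\Big)f(\bar x_k)-\frac{\alpha_k}{2}\|\nabla f(\bar x_k)\|^2.\tag{5}
$$

Lemma 3 of [5] is a version of this inequality with $8p$ in place of $p-1$.

The factor $p-1$ is attained in a single step on quadratics, so an improvement must follow the process over many steps. We show that only the second term of (4), whose trace has no factor $p$, can produce sustained growth.

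A lower bound faces a different obstacle: the noise cannot be chosen freely. It is determined by the local gradients, which must be Lipschitz and must come from nonnegative functions.

## III. Problem Formulation

Let $n,p\ge2$. We use the assumptions of [5], in their bounded-variance case.

**Assumption 1.** Each $f_i$ is bounded below. After adding constants, $f_i\ge0$.

**Assumption 2.** The communication graph is connected and undirected.

**Assumption 3.** For some $r>0$ and $\delta\in(0,1]$, the compressor obeys $\mathbb E_{\mathcal C}\|\mathcal C(x)/r-x\|^2\le(1-\delta)\|x\|^2$ for all $x$.

**Assumption 4.** Each $F_i(\cdot,\xi_i)$ is $\ell$-smooth. Its gradient has mean $\nabla f_i$ and variance at most $\sigma_1^2$.

All samples, directions, and compressor draws are independent. *Exact values* means $F_i=f_i$. Deterministic compressors satisfying Assumption 3 include the identity and Top-$k$.

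## IV. Algorithm Description

With the parameter relations used throughout [5], HEDZOC is

$$
\begin{aligned}
\mathbf q_k&=\mathcal C(\mathbf x_k-\mathbf y_k),\qquad \hat{\mathbf x}_k=\mathbf y_k+\mathbf q_k,\qquad \mathbf y_{k+1}=\mathbf y_k+\omega\mathbf q_k,\\
\mathbf x_{k+1}&=\mathbf x_k-\epsilon_1\epsilon_2\mathbf L\hat{\mathbf x}_k-\epsilon_2\mathbf v_k-\alpha_k\mathbf g_k,\\
\mathbf v_{k+1}&=\mathbf v_k+\epsilon_2\mathbf L\hat{\mathbf x}_k.
\end{aligned}\tag{6}
$$

The compressor acts agentwise, and all variables start at zero. We take $\epsilon_1>0$, $0<\omega\le1/r$, $0<\mu_{i,k}\le\kappa_\mu\sqrt{\alpha_k}$, and $\epsilon_2>0$ small enough for Lemma 1. The stepsizes are deterministic, positive, and nonincreasing.

The *system parameters* are $p,n,L,r,\delta,\omega,\epsilon_1,\epsilon_2,\ell,\sigma_1,\kappa_\mu$. Unless stated otherwise, $C$ denotes a constant depending only on them. Multiplying the costs by a constant and dividing the stepsizes by it changes neither the iterates nor $\Lambda_k$, so we may normalize $\ell$.

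## V. Preliminary Convergence Analysis

### A. Lyapunov Analysis

The first two lemmas are standard estimates in the spirit of [2], [5].

**Lemma 1.** *For sufficiently small $\epsilon_2$, there are $d\in(0,1/2)$ and a quadratic form $V_k\ge\|\mathbf E\mathbf x_k\|^2$ in the state of (6) such that*

$$
\mathbb E_{\mathcal C}V_{k+1}\le(1-2d)V_k+C\alpha_k^2\|\mathbf g_k\|^2.\tag{7}
$$

For $K\ge1$, define $W_k=f(\bar x_k)+V_k+K$.

**Lemma 2.** *The average iterate satisfies*

$$
\bar x_{k+1}=\bar x_k-\alpha_k\big(\nabla f(\bar x_k)+N_k(\bar x_k)+N_k'+e_k\big),\tag{8}
$$

*where $\mathbb E_kN_k'=0$, $\mathbb E_k\|N_k'\|^2\le C\sigma_1^2$, and $\|e_k\|^2\le C(V_k+\alpha_k)$. Put $H_k=H(\bar x_k)+1\le CW_k$. For sufficiently small $\alpha_k$,*

$$
\mathbb E_kf(\bar x_{k+1})\le f(\bar x_k)-\tfrac{\alpha_k}{2}\|\nabla f(\bar x_k)\|^2+C\alpha_kV_k+C\alpha_k^2H_k,\tag{9a}
$$

$$
\mathbb E_kV_{k+1}\le(1-d)V_k+C\alpha_k^2H_k,\tag{9b}
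$$

$$
\mathbb E_kW_{k+1}\le W_k-\tfrac{\alpha_k}{2}\|\nabla f(\bar x_k)\|^2+C\alpha_k^2H_k.\tag{9c}
$$

*Proofs.* See Appendix B. ∎

**Remark 1.** Weak data homogeneity means $H\le C_1\|\nabla f\|^2+C_2$ for some constants $C_1,C_2$. Under this condition, take $\alpha_k=c(k+m)^{-\theta}$ and sum (9c) from a large index. For every $c>0$, this gives $\mathcal G_k=\mathcal O(k^{-\theta})$ if $0<\theta<1/2$, and $\mathcal G_k=\mathcal O(k^{-1/2}\log k)$ if $\theta=1/2$.

### B. Bound on the Optimality Gap

Over $\mathcal O(1/\alpha_k)$ iterations, the rescaled average approaches a diffusion

$$
dZ_t=-\nabla U(Z_t)\,dt+\Sigma^{1/2}d\mathsf B_t,\qquad Z_0=0,\tag{10}
$$

where $\mathsf B$ is a standard Brownian motion. The isotropic part of $\Sigma$ raises the potential only logarithmically in time.

**Lemma 3.** *Let $U:\mathbb R^p\to\mathbb R$ be $1$-smooth with $U(0)=0$. Let $\Sigma=2\tau I+S$, where $0\le\tau\le1$, $S\succeq0$, and $\operatorname{tr}S\le2$. For every integer $M\ge2$,*

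$$
\mathbb EU(Z_M)\le\tfrac M2\operatorname{tr}S+7p\log M.
$$

*Proof.* See Appendix C. ∎

**Lemma 4.** *Let $\ell=1$ and $\kappa>\kappa_p$. There are $K\ge1$ and $\bar\alpha>0$, depending only on $\kappa$ and the system parameters, such that $\alpha_{k_0}\le\bar\alpha$ implies*

$$
\mathbb EW_k\le2e^{\kappa(\Lambda_k-\Lambda_{k_0})}\,\mathbb EW_{k_0}\qquad\text{for all }k\ge k_0.
$$

*Proof.* Fix an integer $M\ge2$ so large that

$$
M':=\kappa_pM/n+7p\log M+1<\kappa M/n.
$$

Call $[k,k')$ an *$\iota$-block* if

$$
\alpha_k\le\iota,\qquad \alpha_{k'-1}\ge(1-\iota)\alpha_k,\qquad M\le\sum_{j=k}^{k'-1}\alpha_j\le M+\iota.
$$

We claim that for all sufficiently small $\iota$, with $K=1/\iota$,

$$
\mathbb E_kW_{k'}\le(1+\alpha_kM')W_k\tag{11}
$$

on every $\iota$-block, for every instance and every state at time $k$.

Suppose not, and take counterexamples with $\iota\to0$. In steps (i)–(iii), expectations are conditional on the state at time $k$, and $C_M$ may depend on $M$.

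**(i) Rescaling.** Put $\alpha=\alpha_k$, $W=W_k$, and $\lambda=\sqrt{\alpha W}$. Define

$$
z_j=\frac{\bar x_j-\bar x_k}{\lambda},\qquad U(z)=\frac{f(\bar x_k+\lambda z)-f(\bar x_k)}{\lambda^2}.
$$

The function $U$ is $1$-smooth. By (9b) and (9c), for $k\le j\le k'$,

$$
\mathbb EW_j\le C_MW,\qquad \mathbb EV_j\le\big((1-d)^{j-k}+C_M\alpha^2\big)W.\tag{12}
$$

Since $k'-k\ge M/\alpha$, we have $\mathbb EV_{k'}/\lambda^2\to0$. The failure of (11) therefore implies

$$
\liminf\mathbb EU(z_{k'})\ge M'.\tag{13}
$$

Lemma 2 and (12) also give

$$
\sum_{j=k}^{k'-1}\frac{\alpha_j}{\lambda}\big(\mathbb E\|e_j\|^2\big)^{1/2}\le C_M(\sqrt\alpha+K^{-1/2})\to0.\tag{14}
$$

Let $\mathcal S_j=\sum_{i=k}^{j-1}\alpha_i\mathbb E\|\nabla U(z_i)\|^2$. After division by $\lambda$, the partial sums of the martingale terms in (8) have second moment at most $C_M$. Hence Cauchy–Schwarz and (14) yield

$$
\mathbb E\|z_j\|^2\le C_M(1+\mathcal S_j).\tag{15}
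$$

**(ii) Large initial gradient.** Suppose $\|\nabla U(0)\|\to\infty$ along a subsequence. Square the inequality $\|\nabla U(0)\|\le\|\nabla U(z_j)\|+\|z_j\|$, take expectations, and sum with weights $\alpha_j$. By (15), $\mathcal S_{k'}\to\infty$. But (9a) and (12) give $\mathbb EU(z_{k'})\le C_M-\mathcal S_{k'}/2$, contradicting (13).

**(iii) Bounded initial gradient.** Otherwise, Arzelà–Ascoli gives a subsequence on which $U$ and $\nabla U$ converge locally uniformly. By (4) and $H(\bar x_k)\le2W$, we may also assume

$$
\operatorname{Cov}N_k(\bar x_k)/W\to2\tau I+S,\qquad 0\le\tau\le1,\quad S\succeq0,\quad\operatorname{tr}S\le2\kappa_p/n.
$$

Write (8) as $z_{j+1}=z_j-\alpha_j\nabla U(z_j)+\eta_j+\varrho_j$, where

$$
\eta_j=-\frac{\alpha_j}{\lambda}N_j(\bar x_k),\qquad
\varrho_j=-\frac{\alpha_j}{\lambda}\big(N_j(\bar x_j)-N_j(\bar x_k)+N_j'+e_j\big).
$$

The $\eta_j$ are independent, centered, and bounded by $C\sqrt{\alpha_j}$.

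By (15) and Gronwall's inequality, $\mathbb E\|z_j\|^2$ is uniformly bounded. Since $N_j(\cdot)$ is $C$-Lipschitz, the martingale terms in $\varrho_j$ have total variance $\mathcal O(\alpha+1/K)$. Doob's inequality and (14) show that the largest partial sum of the $\varrho_j$ tends to zero in $L^2$.

The invariance principle in Appendix A and Lemma 3 now give $\lim\mathbb EU(z_{k'})\le M'-1$. This contradicts (13) and proves (11).

**(iv) Concatenation.** Fix $\iota$ so small that (11) holds and $M'\le(1-\iota)\kappa M/n$. The factor in (11) is then at most $e^{\kappa(\Lambda_{k'}-\Lambda_k)}$.

Take $\bar\alpha\le\iota$. Starting at $k_0$, close a block whenever its stepsizes sum to at least $M$. If a complete block $[j,j')$ is not an $\iota$-block, then $\alpha_j\le(\alpha_j-\alpha_{j'-1})/\iota$. The initial stepsizes of such blocks therefore sum to at most $\bar\alpha/\iota$.

By (9c), these blocks and the last incomplete block contribute a total factor at most $\exp(C(M+1)\bar\alpha(1+1/\iota))$. This is at most $2$ for small $\bar\alpha$. ∎

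### C. Costs on Which the Iterates Climb

We first construct a tilted valley whose cross-section changes shape periodically. Anisotropic noise produces a drift along the valley that exceeds its slope. Write $w=(\phi,z)\in\mathbb R\times\mathbb R^2$.

**Lemma 5.** *There are absolute constants $\tau_0,u,\nu\in(0,1)$ and $C$ with the following property. For every*

$$
D=\operatorname{diag}(d_0,d_0+d_1,d_0),\qquad d_0\in[0,1],\quad d_1\in[1/5,1],
$$

*there are $C^\infty$ functions $Q,\Psi$ such that, with $P=u\phi+\|z\|^2/2+Q$:*

*(a) $Q$ vanishes for $\|z\|\ge2$, its derivatives of order at most two are bounded by $C$, and*

$$
|Q|,\ |\partial_\phi Q|\le\|z\|^2/4,\qquad\|\nabla_zQ\|\le\|z\|/2.
$$

*(b) $-C\langle z\rangle^2\le\Psi-\phi\le C$ and $\|\nabla\Psi\|\le C\langle z\rangle$. The second and third derivatives of $\Psi$ are bounded by $C$.*

*(c) Everywhere,*

$$
\mathcal A\Psi:=-\nabla P^\top\nabla\Psi+\tau_0\operatorname{tr}(D\nabla^2\Psi)\ge4\nu\langle z\rangle^2.
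$$

*Proof.* See Appendix D. ∎

Use Lemma 5 with $d_0=p/(p+2)$ and $d_1=\kappa_p$, which is allowed for $p\ge3$. We now adapt the width of the valley to the noise that the algorithm will encounter.

Fix $c>0$ and $\theta\in(0,1/2]$, and consider either schedule

$$
\alpha_k=c(k+m)^{-\theta},\ \ T=\infty,\qquad\text{or}\qquad\alpha_k=cm^{-\theta},\ \ T=m.\tag{16}
$$

For real $k\ge0$, write $\alpha_k=\alpha_0(1+k/m)^{-\theta_1}$, where $\theta_1=\theta$ or $0$, respectively. Set $\Phi_k=\nu(k+m)\alpha_k/(1-\theta_1)$. Then

$$
d\Phi_k/dk=\nu\alpha_k,\qquad\alpha_k\Phi_k\ge\nu c^2.\tag{17}
$$

Choose $b_i\in\{0,\pm1\}$ with $\sum_ib_i=0$ and at most one zero. Put $\varsigma=n^{-2}\sum_ib_i^2\ge1/(2n)$. Fix a smooth nondecreasing $\psi$ with $\psi(v)=1/4$ for $v\le0$ and $\psi(v)=v$ for $v\ge1/2$. For $\Gamma>0$, define

$$
\begin{aligned}
a(\phi)&=\alpha_0\,\psi(\phi/\Phi_0)^{-\theta_1/(1-\theta_1)},\\
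R(\phi)&=\Gamma\exp\Big(\frac{u\varsigma}{2\tau_0}\int_{\Phi_0}^{\phi}a(v)\psi'(v/\Phi_0)\,dv\Big),\\
\lambda(\phi)&=\sqrt{\frac{\varsigma a(\phi)R(\phi)}{2\tau_0}},\qquad s(\phi)=\int_{\Phi_0}^\phi\lambda(v)\,dv.
\end{aligned}\tag{18}
$$

Here $R$ is the height of the valley, $\lambda$ is its width, and $a(\Phi_k)=\alpha_k$. The width is constant for $\phi\le0$ and is $\Omega(\phi^{-1/2})$ at $+\infty$. Thus $\phi\mapsto s$ is a diffeomorphism of $\mathbb R$.

Write the first three coordinates of $x$ as $(s,y)\in\mathbb R\times\mathbb R^2$, and set $z=y/\lambda(\phi)$. Fix a smooth compactly supported $\varpi$ with $|\varpi(v)|\le|v|$ and $\varpi(v)=v$ on $[-1,1]$. The costs are

$$
f=R+\tfrac12\|y\|^2+\lambda^2Q(\phi,z),\qquad f_i=f+b_iR\,\varpi(y_1/\sqrt R).\tag{19}
$$

Let $w_k=(\phi_k,z_k)$ be the coordinates of $\bar x_k$, so that $w_0=(\Phi_0,0)$. Let $\mathsf T$ be the first $k\le T$ at which $w_k$ lies outside

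$$
\mathcal R_k=\Big\{\|z\|^2\le\alpha_k^{-1/2},\quad\Phi_k-\alpha_k^{-3/4}\le\phi\le4\Phi_k/\nu+\alpha_k^{-3/4}\Big\},
$$

with $\mathsf T=\infty$ if there is none.

For this construction, constants may also depend on $c,\theta$, but not on $m,\Gamma,k$. The notation $o(1)$ refers to $\min\{m,\Gamma\}\to\infty$, uniformly in $k$ and the random outcome.

**Lemma 6.** *For sufficiently large $m$ and $\Gamma$:*

*(a) The $f_i$ are nonnegative and $\ell_0$-smooth for an absolute constant $\ell_0$. Also $f\ge R$ and $f(0)=\Gamma$.*

*(b) On $\mathcal R_k$,*

$$
\nu\alpha_k/5\le a\le2\alpha_k,\qquad R\ge(1-o(1))R(\Phi_k),\qquad\|\nabla f\|\ge u\lambda/4.
$$

*(c) With exact values and a deterministic compressor, for $k<\min\{\mathsf T,T\}$,*

$$
w_{k+1}-w_k=-\alpha_k\nabla P(w_k)+\sqrt{\alpha_k}\,\eta_k+o(\alpha_k),\tag{20}
$$

*where $\|\eta_k\|\le C$ and $\mathbb E_k\eta_k=0$. If $\phi_k\le\Phi_k$, then $\mathbb E_k\eta_k\eta_k^\top=2\tau_0D+o(1)$.*

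*Proof.* See Appendix E. ∎

## VI. Main Results

### A. A Dimension-Free Growth Exponent

**Theorem 1.** *Under Assumptions 1–4, let $\kappa>\kappa_p$. There are $\bar\alpha,K,C_\kappa>0$, depending only on $\kappa$ and the system parameters, such that every nonincreasing schedule with $\alpha_0\le\bar\alpha$ satisfies, for all $k\ge1$,*

$$
\mathbb Ef(\bar x_k)\le2(f(0)+K)e^{\kappa\Lambda_k},\qquad
\mathcal G_k\le\frac{C_\kappa(f(0)+K)}{k\alpha_{k-1}}e^{\kappa\Lambda_k}.
$$

*Proof.* Normalize $\ell=1$. Since $V_0=0$, Lemma 4 gives the first bound. Summing (9c) and applying Lemma 4 again,

$$
\frac12\sum_{j<k}\alpha_j\mathbb E\|\nabla f(\bar x_j)\|^2\le W_0+CW_0\sum_{j<k}\alpha_j^2e^{\kappa\Lambda_j}\le W_0\Big(1+\frac{Cn}{\kappa}e^{\kappa\Lambda_k}\Big).
$$

The second bound follows from $\alpha_j\ge\alpha_{k-1}$. ∎

### B. A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $\kappa_0>0$ with the following property. Let $p\ge3$, and let Assumptions 2 and 3 hold with a deterministic compressor. Fix $\ell,c>0$ and $\theta\in(0,1/2]$. For either schedule (16) and all sufficiently large $m,\Gamma$, there are nonnegative, $\ell$-smooth, $C^\infty$ costs with $f(0)=\Gamma$ such that HEDZOC with exact values satisfies*

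$$
f(\bar x_k)\ge\frac\Gamma2e^{\kappa_0\Lambda_k},\qquad
\|\nabla f(\bar x_k)\|^2\ge\kappa_0\frac{\ell^2\alpha_k}{n}\Gamma e^{\kappa_0\Lambda_k}\tag{21}
$$

*simultaneously for all $k\le T$, with probability at least $0.99$.*

*Proof.* Normalize $\ell=\ell_0$ and use (19). We show that $\mathbb P(\mathsf T<\infty)=o(1)$.

**(i) Three drift estimates.** Consider the following processes.

| Process | Called active when |
|---|---|
| $Y_k^1=\Vert z_k\Vert^2$ | $\Vert z_k\Vert^2\ge C_0$ |
| $Y_k^2=\phi_k-4\Phi_k/\nu$ | always |
| $Y_k^3=\Phi_k-\Psi(w_k)$ | $\phi_k\le\Phi_k$ |

Write $\Delta Y=Y_{k+1}-Y_k$, and let $k<\min\{\mathsf T,T\}$ be an active index. By (20), $\|w_{k+1}-w_k\|\le C\sqrt{\alpha_k}$.

Since $z^\top\nabla_zP\ge\|z\|^2/2$, a sufficiently large constant $C_0$ gives

$$
\mathbb E_k\Delta Y^1\le-\alpha_k\|z_k\|^2+o(\alpha_k)\|z_k\|+C\alpha_k\le-\tfrac12\alpha_k\langle z_k\rangle^2.
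$$

Since $|\partial_\phi P|\le2$, (17) gives

$$
\mathbb E_k\Delta Y^2\le(2+o(1))\alpha_k-4\alpha_{k+1}\le-\alpha_k.
$$

When $Y^3$ is active, the increment (20) has conditional second-moment matrix $2\tau_0\alpha_kD+o(\alpha_k)$. Taylor's formula and Lemma 5 give

$$
\mathbb E_k\Delta Y^3\le\nu\alpha_k-\alpha_k\mathcal A\Psi(w_k)+o(\alpha_k)\langle z_k\rangle\le-\nu\alpha_k\langle z_k\rangle^2.
$$

Moreover,

$$
|\Delta Y^1|,\ |\Delta Y^3|\le C\sqrt{\alpha_k}\langle z_k\rangle=o(1),\qquad|\Delta Y^2|\le C\sqrt{\alpha_k}.
$$

Thus each active process satisfies $|\Delta Y|\le1$ and $\mathbb E_k\Delta Y\le-\varkappa\,\mathbb E_k(\Delta Y)^2$, for a constant $\varkappa\in(0,1]$. Since $e^v\le1+v+v^2$ on $[-1,1]$, we obtain $\mathbb E_ke^{\varkappa\Delta Y}\le1$.

**(ii) No exit.** Start one of the processes at an index $j$, and stop it when it becomes inactive or reaches time $\min\{\mathsf T,T\}$. By the maximal inequality for nonnegative supermartingales, it rises by $\alpha_j^{-1/4}$ with probability at most $\exp(-\varkappa\alpha_j^{-1/4})$. For both schedules,

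$$
3\sum_{j<T}\exp(-\varkappa\alpha_j^{-1/4})=o(1).
$$

Suppose that no such rise occurs and that $\mathsf T=k<\infty$. For each process, let $j$ begin the maximal run of active indices ending at $k-1$. Put $j=k$ if $k-1$ is inactive.

- For $Y^1$, we have $\|z_j\|^2\le C_0+1$. Hence $\|z_k\|^2\le C_0+1+\alpha_k^{-1/4}\le\alpha_k^{-1/2}$.
- For $Y^2$, we have $j=0$ and $Y_0^2<0$. Hence $\phi_k\le4\Phi_k/\nu+\alpha_0^{-1/4}$.
- For $Y^3$, either $j=0$ or $\phi_{j-1}>\Phi_{j-1}$, so $\phi_j\ge\Phi_j-1$. Also $\|z_j\|^2\le\alpha_k^{-1/2}$. Lemma 5(b) gives $Y_j^3\le C\alpha_k^{-1/2}$, and therefore $\Phi_k-\phi_k\le Y_k^3+C\le C\alpha_k^{-1/2}$.

For large $m$, these bounds imply $w_k\in\mathcal R_k$, a contradiction.

**(iii) Growth.** By (17) and (18),

$$
R(\Phi_k)=\Gamma\exp\Big(\frac{u\nu\varsigma}{2\tau_0}\int_0^k\alpha_v^2\,dv\Big),\qquad\int_0^k\alpha_v^2\,dv\ge\sum_{j<k}\alpha_j^2-\alpha_0^2.
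$$

On $\{\mathsf T=\infty\}$, Lemma 6 and $\varsigma\ge1/(2n)$ therefore give

$$
f(\bar x_k)\ge R(\phi_k)\ge\frac\Gamma2\exp\Big(\frac{u\nu\Lambda_k}{4\tau_0\ell_0^2}\Big),\qquad
\|\nabla f(\bar x_k)\|^2\ge\frac{u^2\nu\alpha_k}{320\tau_0n}R(\phi_k).
$$

The constants $u,\nu,\tau_0,\ell_0$ are absolute, which proves (21). ∎

**Remark 2.** The stepsize of [5, Theorem 1] is $\epsilon_3\sqrt{n/(pT)}$ with $\ell\epsilon_3=\mathcal O(1)$. It has $\Lambda_T=\ell^2\epsilon_3^2/p$. For $p\ge3$ and large $T$, Theorems 1 and 2 show that the expected cost stays within an absolute multiple of $f(0)+K$ up to $\ell\epsilon_3=\mathcal O(\sqrt p)$, and no further in the worst case. This enlarges the stability range by a factor of order $\sqrt p$. It does not change the optimally tuned rate in [5].

### C. Critical Stepsizes

**Corollary 1.** *Let $\alpha_k=c(k+m)^{-\theta}$ with $m\ge1$.*

*(a) If $\theta=1/2$, every instance satisfying Assumptions 1–4 obeys*

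$$
\mathcal G_k\le k^{-1/2+\kappa_pc^2\ell^2/n+o(1)}\qquad(k\to\infty).
$$

*In particular, $\mathcal G_k\to0$ whenever $c\le\sqrt{n/2}/\ell$. For $p=2$, it does so for every $c$.*

*(b) If $\theta=1/2$, the instance of Theorem 2 has, with probability at least $0.99$,*

$$
\|\nabla f(\bar x_k)\|^2=\Omega\big(k^{-1/2+\kappa_0c^2\ell^2/n}\big).
$$

*The gradient norm thus tends to infinity when $c>\sqrt{n/(2\kappa_0)}/\ell$.*

*(c) If $0<\theta<1/2$, the gradient norm on that instance tends to infinity with probability at least $0.99$, for every $c>0$.*

*Proof.* For $\theta=1/2$, we have $\Lambda_k=(c^2\ell^2/n)\log k+\mathcal O(1)$. The iterates have finite second moments at each finite time. For any $\kappa>\kappa_p$, we can therefore start the proof of Theorem 1 at an index where $\alpha_k\le\bar\alpha$. This proves (a). Parts (b) and (c) follow from (21), since $\Lambda_k=\Theta(k^{1-2\theta})$ when $\theta<1/2$. ∎

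**Remark 3.** Comparison with Remark 1 shows what is lost without homogeneity. For $p\ge3$, the schedule $c/\sqrt{k+m}$ loses a power of $k$ for every $c>0$, where homogeneity loses only a logarithm. The divergence is not caused by large early steps, since $m$ can be arbitrarily large.

**Corollary 2.** *For $p=3$ and $n=2$, the conclusion of Theorem 2 also holds for SGD, $x_{k+1}=x_k-\alpha_k\nabla f_{i_k}(x_k)$, with $x_0=0$ and independent uniform $i_k\in\{1,2\}$.*

*Proof.* Use (18) and (19) with $(b_1,b_2)=(1,-1)$, $\varsigma=1$, $d_0=0$, and $d_1=1$. Equation (8) holds with $N_k'=e_k=0$ and $N_k=\nabla f_{i_k}-\nabla f$. On $\mathcal R_k$, this noise is $\mathcal O(\sqrt R)$ and has covariance $R(D+o(1))$, by (24) in Appendix E. Hence Lemma 6 holds, and the proof of Theorem 2 applies unchanged. ∎

## VII. Conclusions

Without data homogeneity, the feedback between cost and estimator variance can make a two-point method diverge. For $p\ge3$ and the schedules (16), its worst-case growth exponent is $\Theta(\ell^2\sum_k\alpha_k^2/n)$, with no factor of the dimension.

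The constants $\bar\alpha$ and $K$ come from a compactness argument and may depend on $p$. The constant $\kappa_0$ is small and has not been optimized, and the hard instance depends on the schedule. The exact critical constant, state-dependent sampling noise, and the case $p=2$ with $\theta<1/2$ are not settled here.

## Appendix

### A. Technical Preliminaries

*1) Entropy.* Let $\mathcal H$ denote differential entropy, and let $\mathcal N(X)=e^{2\mathcal H(X)/p}/(2\pi e)$. We use the following facts [16]:

- $\mathcal N(X)\le\mathbb E\|X\|^2/p$.
- $\mathcal N(X+Y)\ge\mathcal N(X)+\mathcal N(Y)$ for independent $X,Y$ with finite entropies.
- Adding an independent random vector does not decrease entropy.
- A diffeomorphism changes entropy by the expected logarithm of its absolute Jacobian determinant.

*2) An invariance principle.*

**Lemma A.1.** *Let $U_l$ be $1$-smooth, with $U_l\to U$ and $\nabla U_l\to\nabla U$ locally uniformly. For each $l$, consider*

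$$
z_0=0,\qquad z_{j+1}=z_j-h_j\nabla U_l(z_j)+\eta_j+\varrho_j,\qquad j<J,
$$

*with deterministic $h_j>0$. Suppose that, as $l\to\infty$:*

- *$\max_jh_j\to0$ and $\sum_jh_j\to M$;*
- *the $\eta_j$ are independent and centered, $\mathbb E\|\eta_j\|^4=\mathcal O(h_j^2)$ uniformly, and $\max_j\|\operatorname{Cov}(\eta_j)/h_j-\Sigma\|\to0$;*
- *$\max_j\|\sum_{i<j}\varrho_i\|\to0$ in $L^2$.*

*Then $\mathbb EU_l(z_J)\to\mathbb EU(Z_M)$, where $Z$ solves (10).*

*Proof.* The fourth-moment bound implies Lindeberg's condition. By the functional central limit theorem [17, Theorem 7.1.4], the partial sums of $\eta_j+\varrho_j$, indexed by the times $\sum_{i<j}h_i$, converge weakly to $\Sigma^{1/2}\mathsf B$. By Gronwall's inequality, uniform convergence of driving paths implies uniform convergence of the corresponding solutions. Hence $U_l(z_J)$ converges in distribution to $U(Z_M)$.

Gronwall's inequality also gives

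$$
|U_l(z_J)|=\mathcal O\Big(1+\max_j\Big\|\sum_{i<j}\eta_i\Big\|^2+\max_j\Big\|\sum_{i<j}\varrho_i\Big\|^2\Big).
$$

The middle term is bounded in $L^2$, and the last tends to zero in $L^1$. Uniform integrability follows. ∎

### B. Proofs of Lemmas 1 and 2

Put $\mathbf u=(\mathbf E\mathbf x,\mathbf v)$ and $\mathbf w=\mathbf x-\mathbf y$. Both components of $\mathbf u$ lie in the range of $\mathbf E$. Assumption 3 gives $\mathbb E_{\mathcal C}\|\hat{\mathbf x}-\mathbf x\|^2\le C\|\mathbf w\|^2$.

First suppose $\mathbf g=0$, and let constants be independent of $\epsilon_2$. Then

$$
\mathbf u^+=(I+\epsilon_2\mathbf A)\mathbf u+\epsilon_2\mathbf A'(\hat{\mathbf x}-\mathbf x)
$$

for fixed matrices $\mathbf A,\mathbf A'$. Each positive eigenvalue $\lambda$ of $L$ contributes the Hurwitz block $\left(\begin{smallmatrix}-\epsilon_1\lambda&-1\\\lambda&0\end{smallmatrix}\right)$ to $\mathbf A$. On the space of $\mathbf u$, choose $\mathbf P\succ0$ with $\mathbf A^\top\mathbf P+\mathbf P\mathbf A=-2I$. For small $\epsilon_2$,

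$$
\mathbb E_{\mathcal C}\|\mathbf u^+\|_{\mathbf P}^2\le\|\mathbf u\|_{\mathbf P}^2-\epsilon_2\|\mathbf u\|^2+C\epsilon_2\|\mathbf w\|^2.
$$

Convexity gives $\mathbb E_{\mathcal C}\|\mathbf w-\omega\mathcal C(\mathbf w)\|^2\le(1-\omega r\delta)\|\mathbf w\|^2$. By Young's inequality,

$$
\mathbb E_{\mathcal C}\|\mathbf w^+\|^2\le(1-\omega r\delta/2)\|\mathbf w\|^2+C\epsilon_2^2(\|\mathbf u\|^2+\|\mathbf w\|^2).
$$

Thus $\|\mathbf u\|_{\mathbf P}^2+\|\mathbf w\|^2$ contracts in expectation for small $\epsilon_2$. Let $V$ be a sufficiently large multiple of it. Restoring $\mathbf g$ shifts $(\mathbf u^+,\mathbf w^+)$ by at most $2\alpha_k\|\mathbf g\|$, so Young's inequality gives (7).

Next, smoothness and (3) imply

$$
\|g_{i,k}-p\zeta_{i,k}\zeta_{i,k}^\top\nabla F_i(\bar x_k,\xi_{i,k})\|\le p\ell\big(\|x_{i,k}-\bar x_k\|+\mu_{i,k}/2\big).
$$

Averaging (6) gives (8), with

$$
N_k'=\frac pn\sum_i\zeta_{i,k}\zeta_{i,k}^\top\big(\nabla F_i(\bar x_k,\xi_{i,k})-\nabla f_i(\bar x_k)\big).
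$$

For $\alpha_k\le1$, we also have $\mathbb E_k\|\mathbf g_k\|^2\le C(H_k+V_k)$. With exact values, this holds without the expectation. The descent inequality and $-\nabla f^\top e_k\le(\|\nabla f\|^2+\|e_k\|^2)/2$ give (9a), while (7) gives (9b). Adding them proves (9c) once $C\alpha_k\le d$. ∎

### C. Proof of Lemma 3

Let $h=1/l$ for an integer $l\ge2$. Mollify $U$ at radius $h^{1/4}$ and subtract the value at zero. The resulting $U_h$ is $1$-smooth and has third derivatives $\mathcal O(h^{-1/4})$. With independent standard Gaussian vectors $G_j,G_j'$, define $X_0=0$ and

$$
X_j'=X_j-h\nabla U_h(X_j)+\sqrt{2\tau h}\,G_j,\qquad X_{j+1}=X_j'+\sqrt h\,S^{1/2}G_j'.
$$

Put $\mathcal U_j=\mathbb EU_h(X_j)$. By Lemma A.1, it suffices to bound $\mathcal U_{Ml}$ up to $o(1)$. Smoothness gives

$$
\mathcal U_{j+1}\le\mathcal U_j-\tfrac h2\mathbb E\|\nabla U_h(X_j)\|^2+\tfrac h2\operatorname{tr}\Sigma.\tag{22}
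$$

This settles the case $\tau=0$. We may thus assume $\tau>0$ and $\mathcal U_{Ml}\ge0$.

**(i) Entropy at the endpoints.** Since $\operatorname{tr}\Sigma\le2(p+1)$, (22) gives $\mathcal U_l\le p+1$ and

$$
\sum_{j<Ml}h\,\mathbb E\|\nabla U_h(X_j)\|^2\le2(p+1)M.
$$

By Cauchy–Schwarz, $\mathbb E\|X_{Ml}\|^2\le8(p+1)M^2$. Hence $\mathcal N(X_{Ml})\le16M^2$.

The map $x\mapsto x-h\nabla U_h(x)$ is a diffeomorphism with Jacobian determinant at least $(1-h)^p$. Consequently,

$$
\mathcal N(X_{j+1})\ge(1-h)^2\mathcal N(X_j)+2\tau h,
$$

with $\mathcal N(X_0)=0$. Thus $\mathcal N(X_l)\ge\tau(1-e^{-2})\ge\tau/2$.

**(ii) Time reversal.** Fix $j\ge1$, and write $X=X_j$, $X'=X_j'$, $g=\nabla U_h(X)$, and $g'=\nabla U_h(X')$. Let $\pi,\pi'$ be the densities of $X,X'$, and let $q$ be the Gaussian transition density from $X$ to $X'$. The relative entropy of $\pi(x)q(x,x')$ with respect to $\pi'(x')q(x',x)$ is nonnegative. Expanding it gives

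$$
\tfrac12\mathbb E[(X'-X)^\top(g+g')]\le\tau\big(\mathcal H(X')-\mathcal H(X)\big)+\tfrac h4\mathbb E\big[\|g'\|^2-\|g\|^2\big].
$$

For fixed $U$ and $M$, the fourth moments of the chain are bounded uniformly in $h$ and $j\le Ml$. The last term is therefore $\mathcal O(h^{3/2})$. By the trapezoidal rule, the left side equals $\mathbb E[U_h(X')-U_h(X)]+\mathcal O(h^{5/4})$.

The step from $X_j'$ to $X_{j+1}$ raises the expected potential by at most $h\operatorname{tr}S/2$ and does not decrease entropy. Hence

$$
\mathcal U_{j+1}-\mathcal U_j\le\tau\big(\mathcal H(X_{j+1})-\mathcal H(X_j)\big)+\tfrac h2\operatorname{tr}S+\mathcal O(h^{5/4}).
$$

Summing over $l\le j<Ml$ and using (i),

$$
\mathcal U_{Ml}\le p+1+\frac{p\tau}{2}\log\frac{32M^2}{\tau}+\frac M2\operatorname{tr}S+o(1).
$$

For $\tau\le1$ and $M\ge2$, we have $p+1+\frac{p\tau}{2}\log(32M^2/\tau)\le7p\log M$. ∎

### D. Proof of Lemma 5

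All constants in this proof are absolute, and primes denote $d/d\phi$.

**(i) The cross-section.** For small $\varepsilon>0$, put

$$
J=\varepsilon\begin{pmatrix}\sin\phi&1+\cos\phi\\1+\cos\phi&-\sin\phi\end{pmatrix},\qquad q=2\varepsilon^2(1+\cos\phi),\qquad\beta=\frac{q'}{4(1-q)}.
$$

Since $J^2=qI$, the symmetric matrix $B_0=\beta(I-J)-J'/2$ satisfies

$$
(I+J)B_0+B_0(I+J)=-J'.
$$

Let $D_z=\operatorname{diag}(d_0+d_1,d_0)$. As $J$ is traceless,

$$
\operatorname{tr}(D_zB_0)=\beta\operatorname{tr}D_z-\frac{d_1\varepsilon}{2}\cos\phi+\frac{d_1\varepsilon^3\sin^2\phi}{2(1-q)}.
$$

The first two terms are derivatives of periodic functions. The mean $g$ over one period is therefore at least $g_0:=\varepsilon^3/20$. This is where anisotropy is used.

Define a periodic function $\chi$ by $\chi(0)=0$ and $\chi'=2(\operatorname{tr}(D_zB_0)-g)/\operatorname{tr}D_z$. Set $A=e^\chi(I+J)$ and $B=B_0-\chi'I/2$. Then

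$$
AB+BA=-A',\qquad\operatorname{tr}(D_zB)=g.\tag{23}
$$

Fix a smooth cutoff $\vartheta(z)$ equal to one for $\|z\|\le1$ and zero for $\|z\|\ge2$. Put

$$
Q=\tfrac12\vartheta(z)z^\top(A-I)z.
$$

Since $A-I,A',A''=\mathcal O(\varepsilon)$, a small absolute choice of $\varepsilon$ gives (a).

**(ii) The test function.** Let $u=\tau_0g_0/2$, with $\tau_0\le1$ still to be chosen. Define

$$
\Psi_0=\phi+\tfrac12\vartheta(z)z^\top Bz,\qquad\Pi=\frac{\|z\|^4}{1+\|z\|^2}.
$$

For $\|z\|\le1$,

$$
\mathcal A\Psi_0=-\big(u+\tfrac12z^\top A'z\big)\big(1+\tfrac12z^\top B'z\big)-z^\top ABz+\tau_0g+\tfrac{\tau_0d_0}{2}z^\top B''z.
$$

By (23), the terms $-z^\top A'z/2$ and $-z^\top ABz$ cancel. For $\|z\|\ge1$, $\mathcal A\Psi_0$ is bounded and $\Pi\ge1/2$. Thus, everywhere,

$$
\mathcal A\Psi_0\ge\tau_0g_0/2-C_1(\tau_0^2+\Pi),
$$

with $C_1$ independent of $\tau_0$.

By (a), $\nabla P^\top\nabla\Pi\ge\Pi$. Also $\|\nabla^2\Pi\|\le C\min\{1,\|z\|^2\}\le C\sqrt\Pi$. Hence $\mathcal A\Pi\le-\Pi/2+C\tau_0^2$.

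Take $\Psi=\Psi_0-2(C_1+1)\Pi$, which satisfies (b). For a small absolute $\tau_0$,

$$
\mathcal A\Psi\ge\tau_0g_0/4+\Pi.
$$

Since $\langle z\rangle^2\le2+\Pi$, part (c) follows with $\nu=\tau_0g_0/32$. ∎

### E. Proof of Lemma 6

**(a)** Lemma 5(a) gives $f\ge R+\|y\|^2/4\ge\sqrt R\,|y_1|$, so $f_i\ge0$. Clearly $f(0)=\Gamma$.

Let dots denote $d/ds$, and put $\rho=\sqrt R$. From (18),

$$
\dot R=u\psi'(\phi/\Phi_0)\lambda,\qquad\dot\lambda=(\log\lambda)',\qquad\lambda\ddot\lambda=(\log\lambda)''.
$$

Since $a\le4\alpha_0$ and $1/\Phi_0=\mathcal O(\alpha_0)$, each of $\dot\lambda,\lambda\ddot\lambda,\ddot R,\dot\rho,\rho\ddot\rho$ is $o(1)$ on all of $\mathbb R$. Now

$$
\partial_s(\lambda^2Q)=\lambda\big(\partial_\phi Q+\dot\lambda(2Q-z^\top\nabla_zQ)\big),\qquad\nabla_y(\lambda^2Q)=\lambda\nabla_zQ.
$$

Differentiating again gives an absolute Hessian bound, because $Q$ is supported in $\|z\|\le2$.

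As a function of $(\rho,y_1)$, the term $\rho^2\varpi(y_1/\rho)$ has first derivatives $\mathcal O(\rho)$ and second derivatives $\mathcal O(1)$, with absolute constants. The bounds on $\dot\rho$ and $\rho\ddot\rho$ therefore bound its Hessian in $(s,y)$. This proves (a).

**(b)** By (17), $\alpha_k^{-3/4}=o(\Phi_k)$. Within distance one of $\mathcal R_k$, we therefore have $\Phi_k/2\le\phi\le5\Phi_k/\nu$. On this range,

$$
a=\alpha_k(\Phi_k/\phi)^{\theta_1/(1-\theta_1)},\qquad0\le(\log R)'\le C\alpha_k,\qquad|\dot\lambda|\le C\alpha_k.
$$

These give the stated bounds on $a$ and $R$. They also give $a=(1+o(1))\alpha_k$ on $\mathcal R_k\cap\{\phi\le\Phi_k\}$.

On $\mathcal R_k$, we have $\|y\|/\sqrt R=\mathcal O(\alpha_k^{1/4})$, so $f_i=f+b_i\sqrt R\,y_1$. Writing $\mathsf e_2$ for the coordinate vector of $y_1$, and padding $\nabla P$ with zeros,

$$
\nabla f=\lambda\big(\nabla P+\mathcal O(\alpha_k)\big),\qquad\nabla f_i=\sqrt R\,\big(b_i\mathsf e_2+o(1)\big).\tag{24}
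$$

If $\|z\|\ge u$, then $\|\nabla_zP\|\ge u/2$. Otherwise $\partial_\phi P\ge u-u^2/4\ge u/2$. Thus $\|\nabla f\|\ge u\lambda/4$.

**(c)** Write $R_k=R(\phi_k)$. For $k<\min\{\mathsf T,T\}$, part (b) gives $R_k\ge\Gamma/2\ge1$, and (24) gives $\|\mathbf g_k\|^2\le C(R_k+V_k)$. The compressor is deterministic, so (7) yields

$$
V_{k+1}\le(1-d)V_k+C'\alpha_k^2R_k.
$$

We claim that $V_k\le(2C'/d)\alpha_k^2R_k$. This is true at zero. If it holds at $k$, then $\|\bar x_{k+1}-\bar x_k\|\le C\alpha_k\sqrt{R_k}$. Since $|\dot\rho|\le1$, it follows that $\alpha_{k+1}^2R_{k+1}=(1+o(1))\alpha_k^2R_k$. The recursion gives $V_{k+1}\le(1-d/2)(2C'/d)\alpha_k^2R_k$, which closes the induction.

With $\lambda=\lambda(\phi_k)=\Theta(\sqrt{\alpha_kR_k})$, we obtain

$$
\|e_k\|/\lambda\le C(\sqrt{\alpha_k}+\Gamma^{-1/2})=o(1),\qquad\|\bar x_{k+1}-\bar x_k\|/\lambda=\mathcal O(\sqrt{\alpha_k}).
$$

Along this step, $\phi$ changes by $o(1)$, so $\lambda$ changes by a relative amount $\mathcal O(\alpha_k^{3/2})$. As $\|z_k\|\le\alpha_k^{-1/4}$,

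$$
w_{k+1}-w_k=(\Delta s,\Delta y)/\lambda+\mathcal O(\alpha_k^{5/4}).
$$

Equation (8) now gives (20), where $\eta_k$ consists of the first three coordinates of $-\sqrt{\alpha_k}N_k(\bar x_k)/\lambda$. This vector is centered and bounded. By (4) and (24),

$$
\mathbb E_k\eta_k\eta_k^\top=\frac{\alpha_k\varsigma R_k}{\lambda^2}(D+o(1))=\frac{2\tau_0\alpha_k}{a(\phi_k)}D+o(1).
$$

For $\phi_k\le\Phi_k$, the right side is $2\tau_0D+o(1)$. ∎
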